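# Following the Leader Is Enough for Logarithmic Regret in Repeated Play and Universal Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated play over an arbitrary convex set of strategies, possibly of infinite dimension, in which each payoff is a Lipschitz and strongly concave function of a linear form. We prove that the regret of Follow the Leader after $T$ iterations is bounded, up to constants, by the metric entropy of the strategy set at scale $1/T$. The entropy is the classical one, not the sequential one, and it is measured only on the vectors that actually occurred. No algorithm has a better guarantee in terms of this quantity.

Consequently, if any algorithm has regret $O(\log^a T)$, even just against independent and identically distributed data, then Follow the Leader has regret $O(\log^a T)$ against every sequence. It needs no regularizer, perturbation, prior or tuning.

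We apply the method to portfolio management with side information and arbitrary price relatives. For every convex family of portfolio rules, a deterministic reweighted leader has regret bounded by the entropy of the family at an inverse polynomial scale. It runs in polynomial time given a linear optimization oracle for the family.

## 1 Introduction

A player and Nature meet for $T$ iterations. At iteration $t$ the player commits to a strategy $p_t$ from a convex set $P$. Nature answers with a payoff vector $x_t$ and a concave function $f_t$, and the player earns $f_t(p_tx_t)$, where $px$ denotes the inner product. An algorithm $\mathcal A$ for the player is judged by its regret,

$$R(\mathcal A)\triangleq\max_{p\in P}\sum_{t=1}^T f_t(px_t)-\sum_{t=1}^T f_t(p_tx_t).$$

Online least squares over a convex class of functions has this form: $p$ is a function and $x_t$ is evaluation at a point. So does Cover's universal portfolio problem [Cov91], where $P$ is the simplex and $f_t$ is the logarithm.

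The simplest algorithm is Follow the Leader (FTL), which plays whatever strategy has earned the most so far. Statisticians know it as empirical risk minimization. It fails for linear payoffs, but curvature helps. Suppose that $|f_t'|\le G$ and $f_t''\le-H$. Agarwal and Hazan [AH05] showed that on the simplex in $\mathbb R^n$, following the leader with an added logarithmic barrier gives regret $O(\frac{G^2}{H}n\log T)$. They called this algorithm Smooth Prediction. Hazan, Agarwal and Kale [HAK07] obtained the same order for bounded convex sets in $\mathbb R^n$, without the barrier.

These bounds charge for every dimension of the ambient space. Many games of large or infinite dimension nevertheless admit logarithmic or polylogarithmic regret. The general algorithms that achieve it average over a net or a prior built for the game in advance. Is that machinery ever necessary, or does the leader attain logarithmic regret whenever it can be attained?

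### 1.1 Our Results

We show that the leader always attains it. Let $\mathcal E_T(\varepsilon)$ be the metric entropy of $P$ on the vectors $x_1,\dots,x_T$, defined in Section 2. It is at most the logarithm of the number of strategies needed to approximate all of $P$ within $\varepsilon$ on these vectors. Our main theorem states that for every convex $P$, every sequence and every way of breaking ties,

$$R(\mathrm{FTL})=O\Big(\frac{G^2}{H}\big(1+\mathcal E_T(1/T)\big)\Big).$$

In $\mathbb R^n$ the entropy is $O(n\log T)$, so this contains the bounds above. In general, it is the guarantee one would get by running exponential weights on a $1/T$-net chosen with advance knowledge of $x_1,\dots,x_T$. FTL obtains it with one offline optimization per iteration.

Metric entropy also bounds from below the regret of every algorithm against i.i.d. data. We deduce that the worst-case regret of FTL over $T$ iterations is bounded, up to constants, by the optimal i.i.d. regret over $T^3$ iterations. So for regret of order $\log^aT$, there is no difference between what the best algorithm achieves on random data and what FTL achieves on all data.

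We also determine the limits of these statements. The factor $G^2/H$, the scale $1/T$ and the exponent $3$ cannot be improved, for FTL or for any other algorithm. Outside the logarithmic range FTL need not be optimal in a given game: its regret is $o(T)$ exactly when $P$ is totally bounded in the uniform norm.

For portfolios, a bound on $G$ amounts to the "no-junk-bonds" assumption that price relatives stay away from zero. Our second main result removes this assumption. Take $d$ stocks and any convex family of rules that map side information to portfolios. We give a deterministic algorithm with

$$R(\text{Reweighted Leader})\le 32\,\mathcal E_T\big((dT)^{-6}\big)+18$$

for all price relatives and all side information. It accesses the family through a linear optimization oracle and runs in time polynomial in $d$ and $T$. Thus, for convex families with such an oracle, polylogarithmic regret is achievable efficiently whenever it is achievable at all.

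The analysis in [AH05] rests on the determinant of an $n\times n$ matrix, which has no counterpart for a general convex set. We use instead the $T\times T$ matrix that records how each move of the leader changes the value of each payoff vector. We show that large regret forces a large minor in this matrix. By convexity, a large minor gives a projection of $P$ of large volume, and hence large entropy.

### 1.2 Connection to earlier analyses of "Follow the Leader"

Hannan [Han57] and Kalai and Vempala [KV05] repaired FTL for linear payoffs by perturbing it. The unperturbed rule was analyzed under regularity assumptions by Merhav and Feder [MF92] (see also [CL06, Chapter 3]), for curved payoffs in $\mathbb R^n$ in [HAK07], and for curved strategy sets by Huang et al. [HLGS17]. For general function classes, Block, Rakhlin and Shetty [BRS24] analyze it on well-specified, smoothed data. Without convexity, an offline optimization oracle does not in general give an efficient online algorithm [HK16]. We know of no earlier bound on the adversarial regret of FTL in terms of metric entropy alone.

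Kalai and Vempala asked whether some form of FTL works for portfolios, and [AH05] answered this with logarithmic regret under the no-junk-bonds assumption. Without that assumption, Zimmert, Agarwal and Kale [ZAK22] showed that the fixed logarithmic barrier can have regret exponential in $d$. Jézéquel, Ostrovskii and Gaillard [JOG22] obtained regret $O(d\log(dT))$ by adding Vaidya's volumetric barrier [Vai96]. A recent preprint [Pre26] achieves this order with a cost per iteration independent of $T$. These results concern constant rebalanced portfolios. Our theorem matches their order of regret in that case, at a higher running time, and applies to every convex family of rules.

### 1.3 Other related work

Regret bounds in terms of uniform-norm entropy are known for algorithms that aggregate over nets [Vov06, GG15]. Rakhlin and Sridharan [RS14] characterize minimax rates for online regression by sequential entropy. For nonconvex classes the classical entropy cannot replace it: threshold functions have entropy $O(\log\frac1\varepsilon)$ and force linear regret. Portfolios with finitely many states of side information were studied in [CO96]. Richer classes were treated under stochastic or smoothness assumptions on the side information [BRK23, BHS23].

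Several of our tools have precedents. Condition (2) below is of the kind that defines the eluder dimension [RV13]. The random selection in Claim 1 is in the spirit of Bourgain and Tzafriri [BT87]. Li and Siegel [LS24] compare determinants with the entropy of a convex hull in their analysis of greedy approximation. Our portfolio algorithm builds on the volumetric argument of [JOG22]. It optimizes the weights inside the determinant, as is done for John's ellipsoid and for the barrier of Lee and Sidford [LS19]. It also uses barycentric spanners [AK08] and mixing with the uniform portfolio [HSSW98].

## 2 Notation and Theorem Statements

A *game* consists of a convex subset $P$ of a real vector space and a set $X$ of linear functionals on that space, from which Nature draws the payoff vectors. We write $px$ for the value of $x$ at $p$, and we view strategies as functions on $X$. The restriction of $P$ to any finite subset of $X$ is assumed closed, so that leaders exist. Unless stated otherwise we assume:

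1. $|px|\le1$ for all $p\in P$ and $x\in X$.
2. $|f_t'|\le G$ on $[-1,1]$.
3. $f_t''\le-H<0$ on $[-1,1]$.

These conditions force $G\ge H$. Enlarging $G$ if necessary, we take $G\ge3H$. Logarithms are natural, and $C$ denotes an absolute constant.

Let $Q$ be a set of real functions on $X$, and let $\nu$ be a finitely supported probability distribution on $X$. Let $N(Q,\nu,\varepsilon)$ be the least number of closed $L_2(\nu)$ balls of radius $\varepsilon$ that cover $Q$. The *entropy* of $Q$ is

$$\mathcal E(Q,X,\varepsilon)\triangleq\sup_\nu\ \log N(Q,\nu,\varepsilon).$$

It is at most the logarithm of the covering number in the uniform norm. We abbreviate

$$\mathcal E(\varepsilon)=\mathcal E(P,X,\varepsilon),\qquad \mathcal E_T(\varepsilon)=\mathcal E(P,\{x_1,\dots,x_T\},\varepsilon)\le\mathcal E(\varepsilon).$$

If $P\subset\mathbb R^n$, the usual volume argument gives $\mathcal E(\varepsilon)\le n\log(1+2/\varepsilon)$.

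Our i.i.d. benchmark is well-specified regression. Fix $\nu$ and $u\in P$. Independently at each iteration, Nature draws $x_t\sim\nu$ and a label $b_t\in\{-2,2\}$ with mean $ux_t$. A predictor that knows $P$ and $\nu$ sees the past and $x_t$, and outputs a number $\hat b_t$. Put

$$R_{\rm iid}(S)\triangleq\sup_\nu\ \inf_{\text{predictors}}\ \sup_{u\in P}\ \sum_{t=1}^S\mathbb E(\hat b_t-ux_t)^2.$$

The payoffs $f_t(z)=-\frac H2(z-b_t)^2$ satisfy our assumptions. Hence every algorithm for the game has worst-case expected regret at least $\frac H2R_{\rm iid}(S)$ over $S$ iterations.

### 2.1 Follow the Leader

We allow the offline optimization an additive error $\xi\ge0$, which is zero unless it is mentioned.

> **Follow the Leader**
>
> 1. Let $F_{t-1}(p)=\sum_{s<t}f_s(px_s)$.
> 2. Play any $p_t\in P$ with $F_{t-1}(p_t)\ge\max_{p\in P}F_{t-1}(p)-\xi$.

**Theorem 1 (main).** *In every game, for every sequence of payoff vectors and payoff functions,*

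$$R(\mathrm{FTL})\le3000\,\frac{G^2}{H}\Big(1+\mathcal E_T\Big(\frac{G}{HT}\Big)\Big)+\xi T.$$

**Corollary 2.** *In every game, $R(\mathrm{FTL})\le C\frac{G^2}{H}\big(1+R_{\rm iid}(T^3)\big)$ on every sequence. For a fixed game and fixed $G$, $H$ and $a>0$, the following are equivalent.*

1. *$\mathcal E(\varepsilon)=O(\log^a\frac1\varepsilon)$ as $\varepsilon\to0$.*
2. *FTL has worst-case regret $O(\log^aT)$.*
3. *Some algorithm has worst-case regret $O(\log^aT)$.*
4. *$R_{\rm iid}(T)=O(\log^aT)$.*

The next theorem, proved in Appendix B, shows that these results are sharp.

**Theorem 3.**

*(a) For every $T$ and $0<k\le HT/G$ there is a game with $\mathcal E(\frac{\lambda G}{HT})\le Ck/\lambda$ for all $\lambda>0$, in which every algorithm has worst-case expected regret at least $\frac{G^2}{8H}k$.*

*(b) There is a game with $R_{\rm iid}(S)=O(S^{1/3})$ in which every algorithm has worst-case expected regret $\Omega(T)$.*

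*(c) The regret of FTL, maximized over sequences and over the choice of leaders, is $o(T)$ if and only if $P$ is totally bounded in the seminorm $\sup_{x\in X}|px|$.*

Theorem 1 also has a version for payoffs that are not functions of a linear form.

**Theorem 4.** *Let $P$ be convex and $\eta>0$. Let $f_1,\dots,f_T:P\to\mathbb R$ be such that each $e^{\eta f_t}$ is concave, $\eta|f_t(p)-f_t(q)|\le1$ for all $p,q\in P$, and leaders exist. Let $Q\subset\mathbb R^T$ be the convex hull of the vectors $(f_1(p),\dots,f_T(p))$, $p\in P$. Then*

$$R(\mathrm{FTL})\le\frac{7400}{\eta}\Big(1+\mathcal E\Big(Q,[T],\frac1{\eta T}\Big)\Big)+\xi T.$$

### 2.2 The Reweighted Leader

There are $d\ge2$ stocks and $T\ge2$ trading days. Let $\mathcal S^d$ be the probability simplex in $\mathbb R^d$. On day $t$ the player sees side information $z_t$ from an arbitrary set $Z$ and chooses a portfolio in $\mathcal S^d$. Nature then reveals a nonzero vector $x_t\ge0$ of price relatives, and the payoff is the logarithm of the portfolio's return. Scaling $x_t$ does not affect regret, so we take $x_t\in\mathcal S^d$. Its entries may vanish.

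The player competes with a convex family $P$ of *rules* $p:Z\to\mathcal S^d$, whose restrictions to finite subsets of $Z$ are closed. A *day* is a pair $y=(z,x)\in Z\times\mathcal S^d$, and it acts linearly on rules by $py=p(z)x$. The *real* days are $y_t=(z_t,x_t)$. The *fictitious* days are the pairs $(z_t,e_i)$, where $e_i$ is the $i$th standard basis vector. Days are listed with multiplicity.

In this setting $\mathcal E_T$ denotes the entropy of $P$ on the $T$ real and $dT$ fictitious days. It is at most the logarithm of the covering number of $P$ for the distance $\max_{t,i}|p(z_t)_i-q(z_t)_i|$.

Let $P'$ consist of the rules $(1-\frac1T)p+\frac1{dT}\vec1$ with $p\in P$. Then $py\in[\frac1{dT},1]$ for every $p\in P'$ and every day $y$. The algorithm keeps a list $\mathcal D_t$ of elements of $P-P$, which starts empty.

> **Reweighted Leader.** On day $t$, after seeing $z_t$:
>
> 1. Obtain $\mathcal D_t$ by appending at most $td$ elements of $P-P$ to $\mathcal D_{t-1}$. Choose them so that every element of $P-P$ agrees on $z_1,\dots,z_t$ with a linear combination of them with coefficients in $[-2,2]$. For a day $y$, let $a_t(y)=2\sqrt{dT^3}\,(vy)_{v\in\mathcal D_t}$.
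>
> 2. Give weight $w_y=1$ to each real day $y_s$ with $s<t$. Give a variable weight $w_y\in[0,16]$ to each fictitious day $(z_s,e_i)$ with $s\le t$. Summing over these days, define
> $$A_t(p,w)=I+\sum_yw_y\frac{a_t(y)a_t(y)^\top}{(py)^2},$$
> $$\Psi_t(p,w)=\sum_{s<t}\log(py_s)-8\log\det A_t(p,w)+\frac12\sum_{y\text{ fictitious}}w_y.$$
>
> 3. Find $p_t\in P'$ that maximizes $U_t(p)\triangleq\min_w\Psi_t(p,w)$ to within $T^{-2}$, and play $p_t(z_t)$.

Smooth Prediction can be read as following the leader after adding one fictitious day of unit weight for each stock. We will see that a saddle point of $\Psi_t$ is also a leader for the real and fictitious days, with weights that depend on the data.

**Theorem 5.** *For every convex family of rules, all side information and all price relatives,*

$$R(\text{Reweighted Leader})\le32\,\mathcal E_T\big((dT)^{-6}\big)+18.$$

The i.i.d. benchmark for portfolios is a horse race. The side information is drawn from a known, finitely supported distribution, and $x_t=e_i$ with probability $u(z_t)_i$ for an unknown $u\in P$. Let $R_{\rm race}(S)$ be the minimax expected regret against $u$ over $S$ days, with the supremum taken over the distribution of the side information.

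**Corollary 6.** *On every sequence, $R(\text{Reweighted Leader})\le32\,R_{\rm race}\big((dT)^{14}\big)+114$.*

We have not optimized the constants or the exponents in these two statements.

### 2.3 Running Time

FTL makes one offline optimization per iteration, and accuracy $\xi=1/T$ adds only $1$ to the bound.

For the Reweighted Leader we count arithmetic operations on reals, evaluations of rules, and calls to a linear optimization oracle. Given $z_1,\dots,z_t$ and vectors $c_1,\dots,c_t\in\mathbb R^d$, the oracle returns a rule that maximizes $\sum_sp(z_s)c_s$ over $P$.

Step 1 asks for a 2-approximate barycentric spanner of the restriction of $P-P$ to $z_1,\dots,z_t$. For a compact set spanning $\mathbb R^m$, such a spanner can be found in polynomial time with $O(m^2\log m)$ linear optimizations [AK08]. We find the span first, by repeatedly optimizing along a basis of the orthogonal complement of the vectors found so far.

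Step 3 is a concave-convex saddle point problem in $2td$ variables, as shown in Section 4. Since $py\ge1/(dT)$, the gradients of $\Psi_t$ are bounded by a polynomial in $d$ and $T$. So are the diameters of both domains.

Let $p$ and $w$ each be updated by the deterministic online conditional gradient method. Over $K$ steps this method makes one linear optimization per step, and its regret is $O(K^{3/4})$ times the diameter times the gradient bound [Haz19, Chapter 7]. The average of the iterates $p$ maximizes $U_t$ to within the sum of the two regrets divided by $K$. A polynomial $K$ therefore suffices.

## 3 Proof of Main Theorem

Theorem 1 follows from a lemma about matrices, which takes the place of the log-determinant lemma of [AH05].

**Lemma 7.** *Let $Q\subset\mathbb R^T$ be bounded and convex, and let $M$ be a $T\times T$ matrix whose rows belong to $Q-Q$. Then*

$$\operatorname{Tr}M\le740\big(1+\mathcal E(Q,[T],1/T)\big)\tag{1}$$

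*provided that*

$$\sum_{s\le t}M_{ts}^2\le M_{tt}\qquad\text{for all }t.\tag{2}$$

Condition (2) implies $0\le M_{tt}\le1$. It places no restriction on the entries above the diagonal.

**Proof of Theorem 1.** Let $q_t$ maximize $F_t$ over $P$. We start with the standard inequality $\sum_{s\le t}f_s(q_sx_s)\ge F_t(q_t)$ [KV05]. It follows by induction from

$$F_{t-1}(q_{t-1})+f_t(q_tx_t)\ge F_{t-1}(q_t)+f_t(q_tx_t)=F_t(q_t).$$

Put $\Delta_t=q_t-p_t$ and $g_t=f_t(q_tx_t)-f_t(p_tx_t)$. Then

$$R(\mathrm{FTL})\le\sum_tg_t,\qquad g_t\le G|\Delta_tx_t|.$$

Since $P$ is convex, the derivative of $F_t$ at $q_t$ in the direction of $p_t$ is nonpositive. Assumption 3 and the choice of $p_t$ give

$$\frac H2\sum_{s\le t}(\Delta_tx_s)^2\le F_t(q_t)-F_t(p_t)\le\xi+g_t.\tag{3}$$

If $g_t\le\xi$, let row $t$ of $M$ be zero. Otherwise let $M_{ts}=\pm\frac H{4G}\Delta_tx_s$ for all $s\in[T]$, with the sign of the row chosen so that $M_{tt}\ge0$. In the second case the right side of (3) is at most $2G|\Delta_tx_t|$, which gives (2). In both cases $g_t\le\xi+\frac{4G^2}HM_{tt}$.

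Apply Lemma 7 to $Q=\{\frac H{4G}(px_1,\dots,px_T):p\in P\}$. Its entropy at scale $1/T$ is $\mathcal E_T(\frac{4G}{HT})\le\mathcal E_T(\frac G{HT})$, and the theorem follows. □

### 3.1 Proof of Lemma 7

Entropy bounds minors from above, through the following lemma.

**Lemma 8.** *Let $Q$ be a bounded convex set of functions on $X$. For $v_1,\dots,v_j\in Q-Q$, $x_1,\dots,x_j\in X$ and $\varepsilon>0$,*

$$\big|\det\big(v_a(x_b)\big)_{a,b\le j}\big|\le e^{2\mathcal E(Q,X,\varepsilon)}\;j!\,(5\varepsilon)^j.$$

**Proof.** We may assume that the $x_b$ are distinct. Let $K\subset\mathbb R^j$ be the restriction of $Q-Q$ to them. It is convex and symmetric, so it contains the convex hull of the restrictions of $\pm v_1,\dots,\pm v_j$. That hull has volume $2^j|\det|/j!$.

Take $\nu$ uniform on $x_1,\dots,x_j$. The restriction of $Q$ is covered by $N\le e^{\mathcal E(Q,X,\varepsilon)}$ Euclidean balls of radius $\varepsilon\sqrt j$. So $K$ is covered by $N^2$ balls of twice that radius. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$, whence $\operatorname{vol}K\le N^2(2\varepsilon\sqrt{2\pi e})^j$. Finally, $\sqrt{2\pi e}<5$. □

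It remains to find a large minor of $M$. Write $\delta_t=M_{tt}$ and $D=\sum_t\delta_t$. We may assume $D\ge256$, since otherwise (1) is immediate. Set

$$k=\lceil D/256\rceil\le D/128,\qquad J=\Big\{t:\delta_t\ge\frac D{2T}\Big\}.$$

Note that $\sum_{t\in J}\delta_t\ge D/2$. For $s,t\in J$ define $L_{ts}=M_{ts}/\sqrt{\delta_t\delta_s}$, so that $L_{tt}=1$.

**Claim 1.** *There is a set $\Gamma\subset J$ of size $k$ such that $\sum_{s\in\Gamma,\,s<t}L_{ts}^2\le\frac1{32}$ for every $t\in\Gamma$.*

**Proof.** Select each $s\in J$ independently with probability $\delta_s/64$. For $t\in J$, let $Y_t$ be the sum of $L_{ts}^2$ over the selected $s<t$. By (2),

$$\mathbb EY_t=\sum_{s\in J,\,s<t}\frac{\delta_s}{64}\cdot\frac{M_{ts}^2}{\delta_t\delta_s}\le\frac1{64}.$$

Thus $Y_t\le\frac1{32}$ with probability at least $\frac12$, and this event is independent of whether $t$ is selected. The expected number of selected $t$ with $Y_t\le\frac1{32}$ is at least $\sum_{t\in J}\delta_t/128\ge D/256$. In some outcome there are at least $k$ such indices. Any $k$ of them will do. □

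From now on, $L$ denotes the $k\times k$ matrix indexed by $\Gamma$ in increasing order.

**Claim 2.** $\det(I+32L^\top L)\ge16^k$.

**Proof.** This is the Gram determinant of the vectors $(e_t,\sqrt{32}\,Le_t)\in\mathbb R^{2k}$. It equals the product, over $t\in\Gamma$, of the squared distance from the $t$th vector to the span of the earlier ones. That squared distance is the minimum of $\|v\|^2+32\|Lv\|^2$ over vectors $v$ with $v_t=1$ and $v_s=0$ for $s>t$.

Fix such a $v$. Let $r^2=\sum_{s<t}v_s^2$ and $b=|(Lv)_t|$. We have $(Lv)_t=1+\sum_{s<t}L_{ts}v_s$, so Claim 1 and the Cauchy–Schwarz inequality give $b\ge1-r/\sqrt{32}$. Hence

$$\|v\|^2+32\|Lv\|^2\ge r^2+32b^2\ge\tfrac12\big(r+\sqrt{32}\,b\big)^2\ge16.\qquad\square$$

**Proof of Lemma 7.** Write $L_{\alpha\beta}$ for the submatrix with rows $\alpha$ and columns $\beta$. Expanding in principal minors and applying the Cauchy–Binet formula,

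$$\det(I+32L^\top L)=\sum_{\alpha,\beta\subset\Gamma,\ |\alpha|=|\beta|}32^{|\alpha|}(\det L_{\alpha\beta})^2.$$

There are $\binom{2k}k\le4^k$ terms, so by Claim 2 one of them is at least $4^k$. The empty term equals $1$, so the size $j=|\alpha|$ of this term satisfies $1\le j\le k$. For this term $|\det L_{\alpha\beta}|\ge2^k6^{-j}$.

Now undo the scaling. Since $\delta_t\ge D/(2T)$ on $J$ and $D\ge128j$,

$$|\det M_{\alpha\beta}|\ge2^k\Big(\frac D{12T}\Big)^j\ge2^k\,j!\,\Big(\frac{10}T\Big)^j.$$

Comparing with Lemma 8 at $\varepsilon=1/T$ gives $k\log2\le2\mathcal E(Q,[T],1/T)$. Therefore $D\le256k\le740\,\mathcal E(Q,[T],1/T)$. □

### 3.2 Proofs of Corollary 2 and Theorem 4

The following bound is due in essence to Haussler and Opper [HO97]. A proof is included in Appendix A.

**Lemma 9.** *Let $\mu_1,\dots,\mu_N$ be distributions on a finite set, with affinities $\sum_\omega\sqrt{\mu_i(\omega)\mu_l(\omega)}\le e^{-\kappa}$ for $i\ne l$, where $\kappa>0$. For every distribution $\pi$ on sequences of length $S$,*

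$$\max_i\mathrm{KL}(\mu_i^{\otimes S}\,\|\,\pi)\ge\min\{\log N,\kappa S\}-3.$$

We also use the standard fact that two distributions at total variation distance $\theta$ have affinity at most $\sqrt{1-\theta^2}\le1-\theta^2/2$.

**Proof of Corollary 2.** Fix $\nu$, and take a maximal set $u_1,\dots,u_N\in P$ with pairwise $L_2(\nu)$ distances greater than $\varepsilon$. It is an $\varepsilon$-cover, so $N\ge N(P,\nu,\varepsilon)$. Let $\mu_i$ be the law of the pair $(x,b)$ when $u=u_i$. Given $x$, the label equals $2$ with probability $\frac12+\frac14u_ix$. So the affinities are at most $1-\varepsilon^2/32\le e^{-\varepsilon^2/32}$.

By averaging and clipping, we may take a predictor to be deterministic with values in $[-1,1]$. It defines a distribution $\pi$ under which $x_t\sim\nu$, and $b_t=2$ with probability $\frac12+\frac14\hat b_t$. The relative entropy of a Bernoulli law of mean $\theta$ with respect to one of mean $\theta'\in[\frac14,\frac34]$ is at most $\frac{16}3(\theta-\theta')^2$. By the chain rule,

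$$\mathrm{KL}(\mu_i^{\otimes S}\|\pi)\le\frac13\sum_{t\le S}\mathbb E(\hat b_t-u_ix_t)^2.$$

Lemma 9, followed by a supremum over $\nu$, now gives

$$\min\{\mathcal E(\varepsilon),\ S\varepsilon^2/32\}\le R_{\rm iid}(S)+3.\tag{4}$$

Regret never exceeds $2GT\le2\frac{G^2}HT$. Combining this with Theorem 1, and using (4) with $\varepsilon=1/T$ and $S=T^3$,

$$R(\mathrm{FTL})\le3000\frac{G^2}H\big(1+\min\{\mathcal E(1/T),T/32\}\big)\le3000\frac{G^2}H\big(4+R_{\rm iid}(T^3)\big).$$

For the equivalence, statement 1 implies statement 2 by Theorem 1, and 2 trivially implies 3. Statement 3 implies 4 by the remark following the definition of $R_{\rm iid}$. Finally 4 implies 1 by (4), with $\varepsilon=1/T$, $S=T^3$ and $T$ large. □

**Proof of Theorem 4.** Define $F_t$, $q_t$ and $g_t$ as before, and let $h_{ts}=f_s(q_t)-f_s(p_t)$. Concavity of $e^{\eta f_s}$ and the bound $\eta|h_{ts}|\le1$ give

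$$f_s\Big(\frac{p_t+q_t}2\Big)-\frac{f_s(p_t)+f_s(q_t)}2\ge\frac1\eta\log\cosh\frac{\eta h_{ts}}2\ge\frac\eta{10}h_{ts}^2.$$

Sum over $s\le t$ and use $F_t(\frac{p_t+q_t}2)\le F_t(q_t)$. In place of (3) we obtain

$$\frac\eta5\sum_{s\le t}h_{ts}^2\le F_t(q_t)-F_t(p_t)\le\xi+g_t.$$

Let $M_{ts}=\frac\eta{10}h_{ts}$ if $g_t>\xi$, and let row $t$ be zero otherwise. Since $h_{tt}=g_t$, condition (2) holds, and the regret is at most $\xi T+\frac{10}\eta\operatorname{Tr}M$. Apply Lemma 7 to $\frac\eta{10}Q$. □

The convex hull in Theorem 4 cannot be omitted, as a construction in the style of [Fel16] shows. Take unit vectors $u_1,\dots,u_T$ in dimension $O(\log T)$ with pairwise inner products at most $\frac12$. On the unit ball, let $f_t(p)=-\max\{0,pu_t-\frac12\}^2$. The hypotheses hold with $\eta=1$, and the payoff vectors have entropy $O(\log^2T)$ at scale $1/T$. Yet $u_t$ is a leader at iteration $t$, and playing these leaders gives regret $T/4$.

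## 4 Application to Universal Portfolio Management

We now prove Theorem 5. Let $V_t=\max_{p\in P'}U_t(p)$. We show that $V_t$ grows no faster than the player's payoff, and then bound the determinant by Lemma 8. For $t=T+1$, define $A_t$, $\Psi_t$, $U_t$ and $V_t$ using the list $\mathcal D_T$, all $T$ real days and all $dT$ fictitious days.

Fix $t\le T$. By the Cauchy–Binet formula,

$$\det A_t(p,w)=\sum_\beta c_\beta\prod_{y\in\beta}\frac{w_y}{(py)^2},$$

where $\beta$ ranges over subsets of the days in the definition of $A_t$. Here $c_\emptyset=1$, and each $c_\beta\ge0$ is independent of $p$ and $w$. Hence $\log\det A_t$ is a convex, nondecreasing function of the variables $-\log(py)$.

It follows that $\Psi_t$ is concave in $p$. It is convex in $w$, because $A_t$ is affine in $w$. Only the values of $p$ at $z_1,\dots,z_t$ matter, so both domains are compact, convex and finite-dimensional. By the minimax theorem, $\Psi_t$ has a saddle point $(p^*,w^*)$, with value $V_t$.

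Write $A=A_t(p^*,w^*)$. Call a day *current* if its side information is one of $z_1,\dots,z_t$. In particular $y_t$ is current. For a current day let

$$\tau_y=\frac{a_t(y)^\top A^{-1}a_t(y)}{(p^*y)^2}.$$

**Claim 3.** *Every current day has $\tau_y\le\frac1{16}$. Every fictitious day occurring in $A$ has $16w_y^*\tau_y=w_y^*$.*

**Proof.** For a fictitious day, $\partial\Psi_t/\partial w_y=\frac12-8\tau_y$ at the saddle point. We have $w_y^*\tau_y<1$, because $A\succeq I+w_y^*a_t(y)a_t(y)^\top/(p^*y)^2$. If $w_y^*=16$, the derivative would be positive, contradicting minimality. Thus $w_y^*<16$. The derivative is therefore nonnegative, and it is zero if $w_y^*>0$. This proves both assertions for fictitious days.

For any current day $y=(z_s,x)$, the vector $a_t(y)/(p^*y)$ is a convex combination of the corresponding vectors for the days $(z_s,e_i)$, with coefficients $x(i)\,p^*(z_s)_i/(p^*y)$. The bound on $\tau_y$ follows by convexity of the quadratic form. □

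Now take any $p\in P'$. For a current day put $r_y=(p-p^*)y/(p^*y)$. Define

$$B(p)=\sum_yw_y^*\big(r_y-\log(1+r_y)\big),$$

where this sum and those below range over the days occurring in $A$. The function $B$ is convex and nonnegative, and $B(p^*)=0$.

**Claim 4.** $\Psi_t(p,w^*)\le V_t-B(p)$.

**Proof.** At the saddle point, the derivative of $\log\det A_t$ with respect to $-\log(py)$ is $2w_y^*\tau_y$. Convexity in these variables gives

$$\Psi_t(p,w^*)-V_t\le\sum_ym_y\log(1+r_y),$$

where $m_y=1+16\tau_y$ for real days and $m_y=16w_y^*\tau_y$ for fictitious days. By Claim 3, $m_y\ge w_y^*$ in both cases.

The derivative of $\Psi_t(\cdot,w^*)$ at $p^*$ in the direction of $p$ is $\sum_ym_yr_y$, and it is nonpositive. Hence the right side above is at most $\sum_ym_y(\log(1+r_y)-r_y)\le-B(p)$. □

The inequality $\sum_ym_yr_y\le0$ also shows that $p^*$ maximizes $\sum_ym_y\log(py)$ over $P'$. This is the sense in which $p^*$ is a reweighted leader.

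We have $p-p^*\in P-P$. By step 1 of the algorithm there is a vector $c$ such that $(p-p^*)y=c^\top a_t(y)$ for every current day, and $\|c\|^2\le4td/(4dT^3)\le T^{-2}$. Define $\rho\ge0$ by

$$\rho^2=c^\top Ac=\|c\|^2+\sum_yw_y^*r_y^2.$$

The Cauchy–Schwarz inequality and Claim 3 give, for every current day,

$$|r_y|\le\sqrt{\tau_y}\,\rho\le\rho/4.\tag{5}$$

Since $r-\log(1+r)\ge r^2/3$ for $|r|\le\frac12$, we conclude that

$$\rho\le2\quad\Longrightarrow\quad B(p)\ge\frac{\rho^2-T^{-2}}3.\tag{6}$$

For $\theta\in[0,1]$, the same statements hold for $p^\theta=p^*+\theta(p-p^*)$, with $\theta c$, $\theta r_y$ and $\theta\rho$ in place of $c$, $r_y$ and $\rho$. In particular,

$$\rho>2\quad\Longrightarrow\quad B(p^{2/\rho})\ge1.\tag{7}$$

**Lemma 10.** $V_{t+1}\le V_t+\log(p_ty_t)+\frac1T+\frac1{3T^2}$.

**Proof.** Let $p\in P'$. Extend $w^*$ by giving weight zero to the new fictitious days. The matrix $A_{t+1}(p,w^*)\succeq I$ has

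$$A_t(p,w^*)+\frac{a_t(y_t)a_t(y_t)^\top}{(py_t)^2}$$

as a principal submatrix. The corresponding Schur complement is also $\succeq I$. Therefore

$$\det A_{t+1}(p,w^*)\ge(1+\sigma)\det A_t(p,w^*),\qquad\sigma\triangleq\frac{a_t(y_t)^\top A_t(p,w^*)^{-1}a_t(y_t)}{(py_t)^2}.$$

Write $r=r_{y_t}$ and $\tau=\tau_{y_t}$. Using $U_{t+1}(p)\le\Psi_{t+1}(p,w^*)$, Claim 4 and $\log(1+r)\le r$,

$$U_{t+1}(p)-V_t-\log(p^*y_t)\le r-B(p)-8\log(1+\sigma).\tag{8}$$

Suppose first that $\rho\le2$. By (5) and (6),

$$r-B(p)\le\sqrt\tau\rho-\frac{\rho^2}3+\frac1{3T^2}\le\frac{3\tau}4+\frac1{3T^2}.$$

All current days have $|r_y|\le\frac12$. So $A_t(p,w^*)\preceq4A$ and $py_t\le\frac32p^*y_t$, which gives $\sigma\ge\tau/9$. Since $\tau\le\frac1{16}$, we get $8\log(1+\sigma)\ge\frac45\tau$. The right side of (8) is thus at most $1/(3T^2)$.

Suppose next that $\rho>2$. The function $\theta\mapsto\theta r-B(p^\theta)$ is concave and vanishes at $0$. By (5) and (7), its value at $\theta=2/\rho$ is at most $\frac12-1<0$. It is therefore negative at $\theta=1$, and so is the right side of (8).

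Maximizing over $p$, we have shown that

$$V_{t+1}\le V_t+\log(p^*y_t)+\frac1{3T^2}.$$

It remains to compare $p^*$ with the rule actually played. Take $p=p_t$. By step 3 and Claim 4,

$$V_t-T^{-2}\le U_t(p_t)\le\Psi_t(p_t,w^*)\le V_t-B(p_t),$$

so $B(p_t)\le T^{-2}$. Since $B(p^\theta)$ is nondecreasing in $\theta$, (7) excludes $\rho>2$. Then (6) gives $\rho\le2/T$, and (5) gives $|r|\le1/(2T)$. Hence $\log(p^*y_t)\le\log(p_ty_t)+1/T$. □

**Lemma 11.** *Let $\varepsilon=(dT)^{-6}$. For every $p\in P'$ and all admissible weights $w$, $\det A_{T+1}(p,w)\le6e^{4\mathcal E_T(\varepsilon)}$.*

**Proof.** Let $W$ be the matrix with entries $vy$, whose rows are indexed by $v\in\mathcal D_T$ and whose columns are indexed by the real and fictitious days. By the Cauchy–Binet formula,

$$\det A_{T+1}(p,w)=\sum_{j\ge0}(4dT^3)^j\sum_{|\alpha|=|\beta|=j}(\det W_{\alpha\beta})^2\prod_{y\in\beta}\frac{w_y}{(py)^2}.$$

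We bound the factors as follows.

- By Lemma 8, $(\det W_{\alpha\beta})^2\le e^{4\mathcal E_T(\varepsilon)}(j!)^2(25\varepsilon^2)^j$.
- The list has at most $dT^2$ elements, so there are at most $(dT^2)^j/j!$ sets $\alpha$.
- The weights sum to at most $17dT$, so $\sum_{|\beta|=j}\prod_{y\in\beta}w_y\le(17dT)^j/j!$.
- Each $(py)^{-2}$ is at most $d^2T^2$.

The factorials cancel, and we obtain

$$\det A_{T+1}(p,w)\le e^{4\mathcal E_T(\varepsilon)}\sum_{j\ge0}\big(1700\,\varepsilon^2d^5T^8\big)^j.$$

Since $d,T\ge2$, the ratio of this series is $1700/(d^7T^4)<5/6$. □

**Proof of Theorem 5.** Taking all fictitious weights equal to zero shows that $V_1\le0$. Summing Lemma 10 over $t$,

$$V_{T+1}\le\sum_t\log(p_ty_t)+\frac76.$$

For $u\in P$ let $u'=(1-\frac1T)u+\frac1{dT}\vec1\in P'$. We have $u'y_t\ge(1-\frac1T)uy_t$ and $T\log(1-\frac1T)\ge-2$. By Lemma 11,

$$V_{T+1}\ge U_{T+1}(u')\ge\sum_t\log(uy_t)-2-32\,\mathcal E_T(\varepsilon)-8\log6.$$

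The theorem follows, because $\frac76+2+8\log6<18$. □

**Proof of Corollary 6.** Let $\varepsilon=(dT)^{-6}$ and $S=(dT)^{14}$. Fix a distribution $\nu$ on days, and a maximal set of rules with pairwise $L_2(\nu)$ distances greater than $\varepsilon$. Draw the side information from the marginal of $\nu$.

For $x\in\mathcal S^d$, the quantity $|(u(z)-\tilde u(z))x|$ is at most the total variation distance between $u(z)$ and $\tilde u(z)$. So the horse races generated by our rules have pairwise affinities at most $e^{-\varepsilon^2/2}$.

By Jensen's inequality it suffices to consider deterministic algorithms in $R_{\rm race}$. Reading portfolios as conditional probabilities, such an algorithm defines a distribution $\pi$ on sequences. Its expected regret against the true rule is the relative entropy of the true law with respect to $\pi$. Lemma 9 gives

$$\min\{\mathcal E_T(\varepsilon),\ S\varepsilon^2/2\}\le R_{\rm race}(S)+3.$$

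The regret of the Reweighted Leader is always at most $T\log(dT)\le S\varepsilon^2/2$. Together with Theorem 5, this bounds it by $32\min\{\mathcal E_T(\varepsilon),S\varepsilon^2/2\}+18$. □

Theorem 5 extends to all payoffs $f_t$ on $\mathcal S^d$ for which $e^{\eta f_t}$ is concave, with no bound on gradients. Give the algorithm the nonnegative vector $x_t$ that defines a supporting plane of $e^{\eta f_t}$ at $p_t(z_t)$. Then $\eta\big(f_t(u(z_t))-f_t(p_t(z_t))\big)\le\log(uy_t/p_ty_t)$, so the regret bound is divided by $\eta$.

## 5 Conclusions

For curved payoffs over a convex set, the dimension in the bounds of [AH05, HAK07] can be replaced by metric entropy. As a result, one parameter-free algorithm attains every rate of order $\log^aT$ that is attainable at all. For portfolios with arbitrary price relatives, the same holds for a reweighted leader.

Two questions remain. The first is whether the scale $(dT)^{-6}$ in Theorem 5 can be brought close to $1/T$, which would matter for families of polynomial entropy. The second is whether that theorem can be achieved with a single offline optimization per day.

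## A Proof of Lemma 9

Keep $m=\min\{N,\lfloor e^{\kappa S}\rfloor\}$ of the distributions. Then $\log m\ge\min\{\log N,\kappa S\}-\log2$. Let $\ell_i$ be the probability mass function of $\mu_i^{\otimes S}$. The average of $\mathrm{KL}(\ell_i\|\pi)$ over $i\le m$ is minimized by the mixture $\pi=\frac1m\sum_l\ell_l$. For this mixture and every $i\le m$,

$$\begin{aligned}\mathrm{KL}(\ell_i\|\pi)&=\log m-\mathbb E_i\log\sum_l\frac{\ell_l}{\ell_i}\\&\ge\log m-2\,\mathbb E_i\log\sum_l\sqrt{\frac{\ell_l}{\ell_i}}\\&\ge\log m-2\log\big(1+me^{-\kappa S}\big).\end{aligned}$$

The last step uses Jensen's inequality and the fact that affinities multiply over independent coordinates. Since $me^{-\kappa S}\le1$ and $3\log2<3$, the lemma follows. □

## B Proof of Theorem 3

**Parts (a) and (b).** We use the binary search obstruction that is known from online isotonic regression [KKM16]. For $0<h\le1$, let $P$ be the set of nondecreasing functions from $[0,1]$ to $[0,h]$, and let $X$ consist of the point evaluations. Monotone functions with values in $[0,1]$ have $L_2(\nu)$ entropy at most $C/\varepsilon$ for every $\nu$ [VW96, Theorem 2.7.5]. Hence $\mathcal E(\varepsilon)\le Ch/\varepsilon$.

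Nature keeps an interval, initially $[0,1]$, and lets $x_t$ be evaluation at its midpoint. She draws a uniform sign $\zeta_t$ and sets

$$f_t(z)=\zeta_t\frac G2z-\frac H2z^2.$$

She keeps the left half of the interval if $\zeta_t=1$, and the right half otherwise. The expected payoff of any player at each iteration is at most zero.

Consider the function that jumps from $0$ to $h$ inside the final interval. It earns $0$ when $\zeta_t=-1$. When $\zeta_t=1$ it earns $\frac12(Gh-Hh^2)\ge Gh/4$. So the expected regret is at least $GhT/8$. Taking $h=kG/(HT)$ proves (a).

For (b) take $h=1$. Given $\nu$, choose a smallest $\varepsilon$-cover and clip its centers to $[-1,1]$. Exponential weights for the square loss over these centers has regret at most $C\mathcal E(\varepsilon)$ against each of them [CL06, Section 3.3]. Taking expectations, and comparing with the center closest to $u$, gives $R_{\rm iid}(S)\le C\mathcal E(\varepsilon)+S\varepsilon^2$. Now set $\varepsilon=S^{-1/3}$.

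**Part (c).** Distances here are measured in the seminorm $\sup_{x\in X}|px|$.

Suppose that $P$ is totally bounded. In the proof of Theorem 1, the regret is at most $\frac{4G^2}H\operatorname{Tr}M$, where $M_{ts}=v_tx_s$ for some $v_t\in\frac H{4G}(P-P)$. Fix $\delta>0$, and partition this last set into finitely many cells of diameter at most $\delta/2$. Let $N_\delta$ be their number.

Consider the indices $s$ with $M_{ss}\ge\delta$ and with $v_s$ in a given cell, and let $t$ be the last of them. Each of them has $M_{ts}\ge\delta/2$. By (2) there are at most $4/\delta^2$ of them. Hence $\operatorname{Tr}M\le\delta T+4N_\delta/\delta^2$ for every $\delta>0$, and the regret is $o(T)$.

Conversely, suppose that $P$ contains an infinite sequence with pairwise distances greater than some $\varepsilon>0$. Fix $T$. Put $\theta=1/(4T)$ and $\varepsilon_t=(1-2\theta)^{t-1}\varepsilon$, so that $\varepsilon_t\ge\varepsilon/2$ for $t\le T+1$. We choose $x_t\in X$ and $b_t\in[-1,1]$ inductively, so that the convex set

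$$P_t=\{p\in P:\ px_s=b_s\text{ for all }s<t\}$$

contains an infinite sequence $u_1,u_2,\dots$ with pairwise distances greater than $\varepsilon_t$.

Given such a sequence, choose $x_t$ with $|(u_1-u_2)x_t|>\varepsilon_t$. Let $b$ be a limit point of the numbers $u_jx_t$. One of $u_1$ and $u_2$, which we call $p_t$, satisfies $|p_tx_t-b|>\varepsilon_t/2$. Pass to a subsequence along which $u_jx_t\to b$, and set

$$b_t=(1-\theta)b+\theta\,p_tx_t.$$

For large $j$ there is $\theta_j\in[0,1]$ with $(1-\theta_j)u_j+\theta_jp_t\in P_{t+1}$, and $\theta_j\to\theta$. These points lie within $2|\theta_j-\theta|$ of the points $(1-\theta)u_j+\theta p_t$, whose pairwise distances exceed $(1-\theta)\varepsilon_t$. A tail of the new sequence therefore has pairwise distances greater than $\varepsilon_{t+1}$. This completes the induction.

Now let $f_t(z)=-\frac H2(z-b_t)^2$. Since $p_t\in P_t$, it is an exact leader at iteration $t$. It satisfies $|p_tx_t-b_t|\ge(1-\theta)\varepsilon_t/2\ge\varepsilon/8$. Every point of $P_{T+1}$ has total payoff zero, so the regret is at least $H\varepsilon^2T/128$. □
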